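# A Short Proof of the Average Testing Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under average testing, a player repeats her strategy as long as it pays more than her average payoff plus a fixed margin, and otherwise draws a new one. Arieli and Babichenko showed that in generic two-player games, played in long blocks, this rule leads almost surely to approximately efficient and individually rational average payoffs. We give a short elementary proof. We also correct the statement. With margin $\varepsilon/3$, the error is at most $\varepsilon$ when measured in payoff gains, but not when measured in Euclidean distance. The Euclidean version holds with margin $c\varepsilon$, where $c$ must depend on the game.

## 1 Introduction

An outcome of a two-player game is Pareto efficient if the players cannot both do better. One might expect that reaching such an outcome takes some knowledge of the game. Arieli and Babichenko [1, 2] showed that it takes very little. In their *average testing* procedure a player only compares her latest payoff with her own average, and yet the pair of averages becomes nearly efficient.

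The rule is much simpler than its analysis. The proof in [1] first excludes cycles of play, using an estimate on the angles of payoff polygons and a separate argument for $2\times2$ games. It then follows the average through five lemmas on recurrence and crossings, the hardest of which tracks it inside shrinking wedges of the plane. This suggests a question: *can the convergence be read off a single decreasing quantity?*

We show that it can. The quantity is the largest amount by which some profile beats both aspiration levels. It falls whenever both players are satisfied, and a counting argument shows that the other stages are too rare to matter. A union bound, applied to each player separately, replaces the wedges. Cycles are excluded in all generic games at once, because three suitable segments have no common point. The only probabilistic tools in the proof are expectations and the first Borel–Cantelli lemma.

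The statement needs one correction. Theorem 2 of [1] describes its limit set as the approximately efficient and individually rational payoffs, but defines it formally as a Euclidean neighborhood. With that definition and the margin $\varepsilon/3$, the theorem is false (Example 4). We prove it with the original margin when the error is measured in payoff gains, and with the original neighborhood when the margin is scaled by a constant of the game. Both forms follow from Theorem 3, which contains the full conclusion of the convergence lemmas of [1].

The closest earlier work is [1] itself, and we reuse several of its ideas. These are the capture of a maxmin action (Lemma 10 there), the way of finding constant blocks inside a cycle (Lemmas 17 and 18), and the use of successive improvements, each held for some extra stages (Lemma 13 and its footnote). Everything we need is proved below. We know of no proof by other authors. Our comparisons and numbered citations refer to [1], as we have not seen the full text of the journal version [2].

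Evolving aspirations were linked to cooperation in $2\times2$ games by Karandikar, Mookherjee, Ray and Vega-Redondo [7]. Cho and Matsui [4] treated average-payoff aspirations in symmetric $2\times2$ games by stochastic approximation. Chasparis, Arapostathis and Shamma [3] studied perturbed aspirations in larger coordination games. Paths along which only unsatisfied players move appear in Foster and Young [5], and under the name *satisficing paths* in Yongacoglu, Arslan and Yüksel [8].

Section 2 states the results, Section 3 outlines the argument, and Section 4 collects remarks. The complete proof is in Section 5.

## 2 Formal Treatment

Let $G$ be a game with finite action sets $A^1,A^2$ and payoff function $U=(U^1,U^2)$ on $A=A^1\times A^2$. We take payoffs in $[0,1]$. This loses nothing, since payoffs can be shifted, and then rescaled together with margins and errors. As in [1], $G$ is *generic* if the vectors $U(a)$, $a\in A$, are distinct and no three are collinear.

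For vectors, $y\ge x$ and $y\gg x$ mean weak and strict inequality in both coordinates. A scalar added to a vector is added to both coordinates.

A *block* of player $i$ is an element of $S^i=(A^i)^k$, and a *profile* is an element of $S=S^1\times S^2$. The payoff of $s=((a_1,\dots,a_k),(b_1,\dots,b_k))$ is
$$u(s)=\frac1k\sum_{j=1}^kU(a_j,b_j).$$
We identify an action with the constant block that repeats it, so that $A\subseteq S$.

**Definition 1.** Let $\eta>0$. Under *average testing* $AT(k,\eta)$, a profile $s_n$ is played at each stage $n$, with $s_1$ arbitrary. Put
$$u_n=u(s_n),\qquad x_n=\frac1n\sum_{m=1}^nu_m,\qquad z_n=x_n+\eta .$$
Player $i$ is *satisfied* at stage $n$ if $u_n^i$ exceeds her *aspiration* $z_n^i$. In that case $s^i_{n+1}=s^i_n$. Otherwise $s^i_{n+1}$ is an independent uniform draw from $S^i$.

Let $v^i=\max_{a^i}\min_{a^{-i}}U^i(a^i,a^{-i})$ and $v=(v^1,v^2)$. For each player fix an action attaining the maximum, and call the corresponding constant block *safe*. It pays her at least $v^i$ against every block.

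Let $F$ be the convex hull of $U(A)$. For $\varepsilon\geq 0$, the *$\varepsilon$-efficient and $\varepsilon$-individually rational* payoffs are
$$Q(\varepsilon)=\{x\in F:\ x+\varepsilon\ge v,\text{ and no }y\in F\text{ has }y\gg x+\varepsilon\}.$$
Write $PIR=Q(0)$, and let $PIR_\varepsilon$ be the set of points within Euclidean distance $\varepsilon$ of $PIR$. A sequence *converges to* a set if its distance from the set tends to zero.

**Theorem 2.** For every generic game $G$ there is $c>0$ with the following property. For every $\varepsilon>0$ there is $k_0$ such that, for all $k>k_0$:

(a) under $AT(k,\varepsilon/3)$, $x_n$ converges almost surely to $Q(\varepsilon)$;

(b) under $AT(k,c\varepsilon)$, $x_n$ converges almost surely to $PIR_\varepsilon$.

Call $w\in\mathbb R^2$ *dominated* if $u(s)\gg w$ for some $s\in S$. Theorem 2 is a consequence of a sharper statement.

**Theorem 3.** For every generic game $G$ there is $k_1$ such that, for all $k>k_1$ and all $\eta>0$, under $AT(k,\eta)$ the average $x_n$ converges almost surely to
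$$E=\{x\in F:\ x+\eta\ge v\text{ and }x+\eta\text{ is not dominated}\}.$$

Read literally, Theorem 2 of [1] is part (b) with $c=1/3$. The next example shows that no constant works for all games.

**Example 4.** Given $c>0$, choose $0<\theta<\min(1,c/2)$. For $c=1/3$ one may take $\theta=1/10$. Consider the game

| | $L$ | $R$ |
|---|---|---|
| $T$ | $\theta,\ 1$ | $\theta/3,\ 2/3$ |
| $B$ | $2\theta/3,\ 1/3$ | $0,\ 0$ |

The payoffs are the vertices of a nondegenerate parallelogram, so the game is generic. Its only efficient payoff is $(\theta,1)$, and $PIR=\{(\theta,1)\}$. The inequality
$$\theta-x^1\le2\theta(1-x^2)$$
holds at the four vertices, and hence on $F$.

Take any $k$, any $\varepsilon<1/3$, and $\eta=c\varepsilon$. On a play along which $x_n$ converges to $PIR_\varepsilon$, we have $\limsup(1-x_n^2)\le\varepsilon$, and so $\limsup(\theta-x_n^1)\le2\theta\varepsilon<\eta$. Thus $z_n^1>\theta$ eventually, and from then on player 1 randomizes at every stage. By the law of large numbers, outside a null set she then plays $B$ with limiting frequency $1/2$. This gives $\limsup x_n^2\le2/3<1-\varepsilon$, a contradiction. So convergence to $PIR_\varepsilon$ has probability zero.

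## 3 Informal Sketch of the Proof

This section states the three ingredients of Theorem 3 and explains their roles.

### 3.1 The Choice of the Block Length

First freeze the aspirations at a vector $w$. A step from a profile $s$ to a profile $t$ is a *$w$-move* if $t^i=s^i$ for each $i$ with $u^i(s)>w^i$.

**Proposition 5.** For every generic game there is $k_1$ such that the following holds for all $k>k_1$. If $w\ge v$ is dominated, then from every profile some sequence of $w$-moves, possibly empty, leads to a profile $t$ with $u(t)\gg w$.

If this failed, the players could take turns pushing each other down to their aspirations or below. Each turn would give a segment between two payoffs of $G$ that passes within $1/k$ of $w$. But three consecutive segments have no common point, so for large $k$ they cannot all pass that close to $w$.

### 3.2 The Convergence

Fix $k>k_1$ and $\eta>0$. We use three terms.

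- A stage is *restless* if some player is unsatisfied at it.
- A stage $n$ is *deep* if $n(v^i-z_n^i)>\sqrt{\log n}$ for some $i$.
- A set $W$ of stages is *thin* if $\sum_{n\in W}1/n<\infty$.

An aspiration moves by at most $1/n$ at stage $n$, so the late stages of a thin set have almost no effect on it.

Proposition 5 requires aspirations of at least $v$. The first lemma says that they are rarely much lower.

**Lemma 6.** Almost surely, $\liminf z_n^i\ge v^i$ for both players, and the set of deep stages is thin.

A *continuation* of a history $s_1,\dots,s_n$ is a finite extension $s_{n+1},\dots,s_m$ in which satisfied players always keep their blocks. If $[n,m]$ contains at most $L$ restless stages, the continuation has conditional probability at least $|S|^{-L}$, however long it is.

**Lemma 7.** There are constants $K$ and $n_0$ with the following property. Every history whose last stage $n\ge n_0$ is not deep has a continuation to a stage $m$ such that $z_m$ is not dominated and $[n,m]$ contains at most $K\sqrt{\log n}$ restless stages.

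Now consider
$$h_n=\max_{s\in S}\ \min_{i}\ \big(u^i(s)-z_n^i\big),$$
which is positive exactly when $z_n$ is dominated. If $h_n>\delta$, the continuation in Lemma 7 lasts more than $\delta n$ stages, and hardly any of them are restless. Its probability is $n^{-o(1)}$. A count then shows that the restless stages with $h_n>\delta$ form a thin set. At every stage that is not restless, $h_n$ falls by at least $\eta/n$, and this forces $\limsup h_n\le\delta$.

## 4 Remarks

1. **The source of the correction.** Lemmas 11 and 14 of [1] together assert convergence to $E$, as does Theorem 3. The remaining step in [1] is the deterministic claim that $E\subseteq PIR_{3\eta}$. It can fail when $F$ has an almost vertical or almost horizontal edge, because a point may then admit little joint improvement and still lie far from every efficient point. Whenever the inclusion does hold, Theorem 3 gives the Euclidean conclusion with the original constant.

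2. **Individual rationality.** The slack in the condition $x+\varepsilon\ge v$, which is also present in [1], cannot be removed. Suppose that player 2 has one action and player 1 has two, paying her $0$ and $\eta$. She is never satisfied, so $x_n^1\to\eta/2<v^1$ almost surely.

3. **The threshold $\sqrt{\log n}$.** It grows fast enough that $\sum_n n^{-1}e^{-\lambda\sqrt{\log n}}<\infty$ for every $\lambda>0$, and slowly enough that $e^{\lambda\sqrt{\log n}}=n^{o(1)}$. The first property makes the deep stages thin. The second makes the continuations likely enough.

## 5 The Formal Proof

### 5.1 Proof of Proposition 5

Call $c_0,c_1,c_2,c_3\in A$ a *chain* if $c_0,c_1,c_2$ are distinct and $c_1,c_2,c_3$ are distinct. Let $I_j$ be the segment from $U(c_{j-1})$ to $U(c_j)$. By genericity,
$$I_1\cap I_2=\{U(c_1)\},\qquad I_2\cap I_3=\{U(c_2)\},$$
so the three segments have no common point. There are finitely many chains. By compactness, there is therefore a $k_1$ such that no point of $[0,1]^2$ is within $1/k_1$, in the maximum norm, of all three segments of a chain.

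Let $k>k_1$ and let $w\ge v$ be dominated, so that $w\in[0,1]^2$. Let $R$ be the set of profiles reachable by $w$-moves from the given one. Suppose that no $t\in R$ has $u(t)\gg w$. Then no $t\in R$ has $u(t)\le w$ either, since from such a $t$ every profile is reachable. So $R$ is the disjoint union of $R_1$ and $R_2$, where in $R_i$ only player $i$ receives more than her coordinate of $w$.

If $t\in R_1$, the whole row $\{t^1\}\times S^2$ lies in $R$. Every action of player 1 has a reply that holds her to at most $v^1\le w^1$. Using these replies entry by entry, player 2 moves from $t$ into $R_2$, and her new block is constant if $t^1$ is. Call this move a *punishment*. The same holds with the players exchanged and columns in place of rows. In particular, $R_1$ and $R_2$ are both nonempty.

Next, $R$ contains an element of $A$. Take $r\in R_1$ and $t\in R_2$, and let $p$ and $q$ be the frequencies of the actions in the blocks $r^1$ and $t^2$. Then
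$$\sum_bq(b)\,u^1(r^1,b)=\sum_{a,b}p(a)q(b)\,U^1(a,b)=\sum_ap(a)\,u^1(a,t^2).$$
If this number is at most $w^1$, some $(r^1,b)$ is in $R_2$, and so $S^1\times\{b\}\subseteq R$. Otherwise some $(a,t^2)$ is in $R_1$, and so $\{a\}\times S^2\subseteq R$. Either way there is a $c_0\in R\cap A$.

Three successive punishments from $c_0$ give $c_1,c_2,c_3\in R\cap A$. These four profiles alternate between $R_1$ and $R_2$, and the players change actions in turn. Hence they form a chain.

Pass from $c_{j-1}$ to $c_j$ by changing the mover's $k$ entries one at a time. All profiles on the way are in $R$. Their payoffs lie on $I_j$, and consecutive payoffs differ by at most $1/k$ in each coordinate. At some step we cross between $R_1$ and $R_2$, and each coordinate of $w$ then lies between the corresponding coordinates of the two payoffs. So $w$ is within $1/k$ of $I_j$ for $j=1,2,3$, contrary to the choice of $k_1$. $\square$

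### 5.2 The Proof of Convergence

Put $\ell=|S|$. We record three facts, for $n\geq2$.

First, $z_n-z_{n-1}=(u_n-x_{n-1})/n=(u_n-x_n)/(n-1)$. Hence
$$|z_n^i-z_{n-1}^i|\le\frac1n,\qquad\text{and}\qquad z_n^i-z_{n-1}^i\ge\frac\eta n\ \text{ if $i$ is satisfied at $n$.}\tag{1}$$

Second, for $w\in[0,1]^2$ call $n(z_n^i-w^i)$ the *surplus* of player $i$ over $w$. Its increment at stage $n$ is
$$u_n^i-w^i+\eta\ \ge\ \eta-\mathbf 1\{u_n^i<w^i\}.\tag{2}$$

Third, choose $\gamma>0$ so that, for each $i$, no payoff $u^i(s)$ lies in $(v^i-\gamma,v^i)$. Then
$$\text{if }z_n^i\ge v^i-\gamma\text{ and }u_n^i<v^i,\text{ player $i$ is unsatisfied at $n$.}\tag{3}$$

**Proof of Lemma 6.** Fix a player and drop her superscript. For $a\geq1$, let $N_a$ count the stages $m>a$ at which she is unsatisfied and $z_{a+1},\dots,z_m$ are all below $v$. After each counted stage she draws her safe block with conditional probability at least $1/\ell$. If she does, she stays satisfied as long as her aspiration is below $v$, so no later stage is counted. Thus
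$$\mathbb P(N_a>r)\le e^{-(r-1)/\ell}\qquad(r\ge0).\tag{4}$$
By (4) and the Borel–Cantelli lemma, almost surely every $N_a$ is finite and $N_a\le\sqrt a$ for large $a$.

Her aspiration cannot stay below $v$ forever, for she would then be satisfied from some stage on, and (1) would give $z_n\to\infty$. So the last stage $a=a(n)\le n$ with $z_a\ge v$ exists for large $n$ and tends to infinity. By (1), $z_n\ge v-N_a/a$. Hence $\liminf z_n\ge v$.

For large $n$ we may therefore apply (3) throughout $(a,n]$. It shows that she receives less than $v$ at most $N_a$ times in this interval. By (2),
$$n(v-z_n)\le N_a-\eta(n-a).$$
So all but finitely many of the stages that are deep on her account belong to
$$D=\{n:\ N_{n-j}>\sqrt{\log n}+\eta j\ \text{ for some }1\le j<n\}.$$
Summing (4) over $j$ gives $\mathbb P(n\in D)=O\big(e^{-\sqrt{\log n}/\ell}\big)=O\big((\log n)^{-2}\big)$. Thus $\mathbb E\sum_{n\in D}1/n<\infty$, and $D$ is almost surely thin. $\square$

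**Proof of Lemma 7.** Say that $w$ is *secured* at a stage if both surpluses over $w$ are at least $\ell$. We first secure $v$, and then raise the secured vector until it is no longer dominated.

*Securing $v$.* Let $T=\lceil(\sqrt{\log n}+\ell+1)/\eta\rceil$. In choosing $s_{n+1},\dots,s_{n+T}$, let every unsatisfied player take her safe block. Since $n$ is not deep, (1) gives
$$z_m\ge v-\frac{\sqrt{\log n}+T}{n}\ge v-\gamma\qquad(n\le m\le n+T),$$
provided $n_0$ is large. By (3), a player who receives less than $v^i$ at one of these $T$ stages plays safe at all the remaining ones. So this happens to her at most once. By (2), her surplus over $v$ at stage $n+T$ is at least $-\sqrt{\log n}+\eta T-1\ge\ell$.

*Raising the secured vector.* Suppose that $w\ge v$ is secured and dominated. Follow a shortest sequence of $w$-moves to a profile $t$ with $u(t)\gg w$, which exists by Proposition 5. It has fewer than $\ell$ moves, so by (2) the aspirations stay above $w$. Every player who changes her block is therefore unsatisfied, and the sequence is a continuation.

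Now keep playing $t$, which is always allowed. By (2), the aspirations stay above $w$, and the surpluses over $u(t)$ grow by $\eta$ per stage. So there is a first stage, possibly the stage of arrival at $t$, at which some player $i$ is unsatisfied. Let $w'$ be $w$ with its $i$th coordinate raised to $u^i(t)$. At that stage the aspirations are at least $w'$. Since $u(t)\ge w'$, playing $t$ for $H=\lceil\ell/\eta\rceil$ further stages secures $w'$.

This round adds at most $\ell+H$ restless stages. Also, $w'\ge w$, and $t$ dominates $w$ but not $w'$. So after at most $\ell$ rounds the secured vector is not dominated, and neither is the aspiration vector above it. The total number of restless stages, including stage $n$, is at most $1+T+\ell(\ell+H)=O(\sqrt{\log n})$. $\square$

**Proof of Theorem 3.** Since $F$ is compact, it suffices to show that every limit point of $(x_n)$ lies in $E$. By Lemma 6, it remains to prove that $\limsup h_n\le0$ almost surely. From (1),
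$$|h_n-h_{n-1}|\le\frac1n,\qquad\text{and}\qquad h_n-h_{n-1}\le-\frac\eta n\ \text{ if $n$ is not restless.}\tag{5}$$

Fix $\delta\in(0,1)$. Let $W$ be the set of restless stages $n$ with $h_n>\delta$, and let $W'$ consist of those that are not deep. We claim that $W'$ is almost surely thin.

Consider a window $J=[N,(1+\delta)N]$ with $N\ge n_0$, and put $L=\lceil K\sqrt{\log 2N}\rceil$. Call a stage *late* if it is among the last $L$ elements of $W'\cap J$. Whether $n\in W'$ is determined by the history up to $n$. Given such a history with $n\in W'\cap J$, the continuation of Lemma 7 occurs with probability at least $\ell^{-L}$. It ends at a stage $m$ with $h_m\le0$, so (5) gives $m>(1+\delta)n$, which is beyond $J$. As $[n,m]$ has at most $L$ restless stages, $n$ is then late. There are at most $L$ late stages, and therefore
$$\ell^{-L}\sum_{n\in J}\mathbb P(n\in W')\ \le\ \sum_{n\in J}\mathbb P(n\text{ is late})\ \le\ L.$$
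For large $N$ it follows that
$$\mathbb E\sum_{n\in W'\cap J}\frac1n\ \le\ \frac{L\,\ell^L}{N}\ \le\ \frac1{\sqrt N}.$$
Summing over $N=(1+\delta)^j$ proves the claim. By Lemma 6, $W$ is almost surely thin as well.

Fix a play on which $W$ is thin. If $h_n>\delta$ from some stage on, then (5) gives $h_n\to-\infty$, which is absurd. So the last stage $a=a(n)\le n$ with $h_a\le\delta$ exists for large $n$ and tends to infinity. By (5),
$$h_n\ \le\ \delta+\sum_{m\in W,\ m>a}\frac1m\ \longrightarrow\ \delta .$$
Taking $\delta=1/2,1/3,\dots$ completes the proof. $\square$

**Proof of Theorem 2.** Every $y\in F$ lies weakly below a boundary point of $F$, and that point is a mixture of at most two vectors of $U(A)$. Rounding the weights to multiples of $1/k$ gives a profile $s$ with $u(s)\ge y-1/k$. Hence
$$E\subseteq Q(\eta+1/k).\tag{6}$$
Part (a) follows from Theorem 3 with $k_0=\max(k_1,3/\varepsilon)$.

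For (b) we prove an error bound of the kind introduced by Hoffman [6]. For $x\in F$ let
$$g(x)=\max_{y\in F}\min_i(y^i-x^i),\qquad\varphi(x)=\max\{g(x),\ v^1-x^1,\ v^2-x^2\}.$$
Then $\varphi\ge0$ and $Q(\delta)=\{\varphi\le\delta\}$. The zero set $PIR$ is nonempty: the safe profile pays at least $v$, and any maximizer of $y^1+y^2$ on $\{y\in F:y\ge v\}$ belongs to $PIR$.

Write the polyhedron $F-\mathbb R^2_+$ as $\{y:\lambda_j\cdot y\le b_j\text{ for all }j\}$, with finitely many probability vectors $\lambda_j$. Then $g(x)=\min_j(b_j-\lambda_j\cdot x)$. So $F$ has a finite triangulation such that $\varphi$ is affine on each simplex. Choose $\mu>0$ below all the positive values of $\varphi$ at the vertices.

Express $x\in F$ as a convex combination of the vertices of its simplex. The vertices with $\varphi>0$ carry total weight $\beta\le\varphi(x)/\mu$. If $\beta<1$, deleting them and renormalizing gives a point of $PIR$ within $\sqrt2\,\beta$ of $x$. If $\beta=1$, every point of $PIR$ is that close. Thus, with $C=\sqrt2/\mu$,
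$$Q(\delta)\subseteq PIR_{C\delta}\qquad\text{for all }\delta>0.$$
The constant $C$ depends only on $G$. By (6) and Theorem 3, part (b) holds with $c=1/(2C)$ and $k_0=\max(k_1,2C/\varepsilon)$. $\square$
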